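# The sign of the classical Rényi mutual information in mean-field spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the classical Rényi mutual information $\mathcal I_n$ between two complementary macroscopic groups of spins is positive in the Sherrington-Kirkpatrick (S-K) model. Rényi entropies of order $n\neq1$ are not subadditive in general. We prove that in the thermodynamic limit $n=1$ is a sharp threshold, at every inverse temperature $0<\beta<\infty$. For $0<n<1$ and any field, the averaged entropy is strongly subadditive to leading order, and $\mathcal I_n$ obeys a volume law with a strictly positive coefficient. For each $n>1$, $\mathcal I_n$ is extensive and *negative* in a strong enough field. Both facts follow from an exact solution of the model on the booklet with any real number $n>0$ of sheets. For $n>1$ the solution shows that the sheet-symmetric ansatz of Alba, Inglis and Pollet, taken with full replica symmetry breaking, gives the exact free energy. These results hold for all finite mixtures of even $p$-spin interactions.

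## I. Introduction

The ordering pattern of a spin glass changes from sample to sample, which makes it attractive to measure correlations without reference to an order parameter. The standard testing ground is the S-K model [1], in which $N$ Ising spins have the Boltzmann weight

$$p(\sigma)\propto\exp\Big(\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i\Big).\tag{1}$$

The $J_{ij}$ are independent centered Gaussians of variance $1/N$, and a factor $\beta$ is absorbed in $h$. The free energy is given by the Parisi formula [2–5].

Rényi entropies are probes of this kind [6]. Split the sites into $A$ and $B$, with $|A|/N\to\omega$, and let $p_A$ be the marginal of (1). One defines

$$S_n(A)=\frac1{1-n}\log\sum_{\sigma\in\{\pm1\}^A}p_A(\sigma)^n,\qquad \mathcal I_n=S_n(A)+S_n(B)-S_n(A\cup B).\tag{2}$$

For integer $n$ the sum is computed on a "booklet" of $n$ copies of the model glued along $A$. Alba, Inglis and Pollet [7] studied the S-K booklet at $h=0$ with replicas and simulations, and found a positive volume law for $\mathcal I_2$. Their replica scheme preserves the symmetry among the sheets, and they left its exactness open.

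There is a more basic question: does $\mathcal I_n$ have to be positive? For $n\ne1$ no general inequality says so [8], and negative values occur in spin chains [9,10]. To our knowledge this has not been asked for spin glasses. We show that the density of $\mathcal I_n$ is positive in every field when $n<1$, and negative in a strong field when $n>1$ (Theorem 3). To do so we compute the booklet free energy for all real $n>0$ (Theorems 1 and 2).

The closest rigorous results are the following. For integer $n$ the booklet is a two-species vector spin glass. The general theory of such models [11,12] leads to variational problems over paths of $n\times n$ matrices, and reductions by permutation symmetry are known in related settings [13]. That theory does not cover noninteger $n$. Real powers of the whole partition function, averaged over the disorder, were treated by Talagrand [14], and a multi-scale version by Contucci and Mingione [15]. In (2) the disorder is quenched and the power acts on a partial sum over spins.

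Our proofs use Guerra's interpolation [3], the cavity scheme of Ref. [16], and Panchenko's ultrametricity and synchronization arguments [17,18]. For $n>1$ we also use the generalized TAP free energy of Chen, Panchenko and Subag [19], which rests on Subag's replicated bands [20], and Mourrat's martingale form of the Parisi functional [21].

Section II defines the booklet and Section III states its solution. Sections IV and V prove it for $n<1$ and $n>1$. Section VI treats the mutual information, and Section VII concludes. The cavity computation is in the Appendix.

## II. The booklet with a real number of sheets

Let $\xi(t)=\sum_p\beta_p^2t^p$ be a nonzero finite sum over even $p\ge2$. For $\tau\in[-1,1]^N$ set

$$H(\tau)=\sum_p\beta_pN^{-(p-1)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}\tau_{i_1}\cdots\tau_{i_p},\qquad H^h(\tau)=H(\tau)+h\sum_i\tau_i,$$

with independent standard Gaussians $g$. The covariance of $H$ is $N\xi(R)$, where $R(\tau,\tau')=\tau\cdot\tau'/N$. The Boltzmann weight is proportional to $e^{H^h}$, and $\xi(t)=\beta^2t^2/2$ gives (1). We write $\theta(t)=t\xi'(t)-\xi(t)$.

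For $\sigma\in\{\pm1\}^A$ let $Z_B(\sigma)=\sum_{\sigma'\in\{\pm1\}^B}e^{H^h(\sigma,\sigma')}$. The booklet free energy per sheet is

$$F_N(A)=\frac1{nN}\,\mathbb E\log\sum_\sigma Z_B(\sigma)^n,\tag{3}$$

and it determines the entropy through

$$\mathbb E S_n(A)=\frac{nN}{1-n}\big(F_N(A)-F_N(\emptyset)\big).\tag{4}$$

Moving one site from $B$ to $A$ changes $S_n(A)$ by at most $\log2$. Adding one site to $B$ changes the covariance of $H$ by $O(1)$, and hence changes $NF_N$ by $O(1)$, by Gaussian interpolation. The formulas below are continuous in $\omega$. When computing the limit of $F_N$ we may therefore take $\omega\in(0,1)$ rational, $|A|=\omega N$, and $N$ a multiple of any fixed integer.

## III. The solution of the model on the booklet

We first collect the properties of the Parisi equation that we need. We then state the two formulas and compare them with Ref. [7].

### A. The Parisi equation

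For a function $\gamma\ge0$ of bounded variation on $[0,1]$, let $\Phi^n_\gamma$ solve

$$\partial_t\Phi=-\frac{\xi''}2\big(\partial_x^2\Phi+\gamma\,(\partial_x\Phi)^2\big),\qquad \Phi(1,x)=\frac1n\log2\cosh(nx).\tag{5}$$

We write $\Phi_\gamma=\Phi_\gamma^1$, and identify a measure with its distribution function.

The following facts are standard; see Ref. [22], and Ref. [23] for nonmonotone $\gamma$. The solution is Lipschitz in $\gamma\in L^1$ and monotone in the terminal condition. Let $Y_t=\int_0^t\sqrt{\xi''}\,dW$, where $W$ is a Brownian motion with filtration $\mathcal F_t$. For a smooth, convex, Lipschitz terminal condition $\varphi$ at time $t_1$ and any bounded progressive process $u$, Itô's formula gives

$$\Phi(t_0,x)\ge\mathbb E\Big[\varphi\Big(x+\int_{t_0}^{t_1}\xi''\gamma u\,dt+Y_{t_1}-Y_{t_0}\Big)-\frac12\int_{t_0}^{t_1}\xi''\gamma|u|^2dt\,\Big|\,\mathcal F_{t_0}\Big].\tag{6}$$

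The same holds for $x\in\mathbb R^b$, with the Laplacian and the squared gradient in (5). Starting from $(0,h)$, equality holds for the martingale

$$u_t=M_t=\partial_x\Phi(t,X_t),\qquad dX_t=\xi''\gamma M_t\,dt+dY_t,\quad X_0=h.\tag{7}$$

Let $e(m)$ be the Shannon entropy of a spin with mean $m$, so that $n^{-1}\log2\cosh(nx)=\max_m\{mx+e(m)/n\}$. Taking $u$ to be a martingale in (6) gives, as in Ref. [21],

$$\Phi^n_\gamma(0,h)=\max_M\Big\{\mathcal E_n(M)+\frac12\int_0^1\xi''\gamma\,\mathbb EM_t^2\,dt\Big\},\qquad \mathcal E_n(M)=\mathbb E\Big[M_1(h+Y_1)+\frac{e(M_1)}n\Big].\tag{8}$$

The maximum is over martingales with values in $[-1,1]$. It is attained by (7), which we call the optimal martingale. With this $M$, the derivative of $\Phi^n_\gamma(0,h)$ in the direction $\tilde\gamma-\gamma$ is $\frac12\int\xi''(\tilde\gamma-\gamma)\mathbb EM_t^2\,dt$.

### B. The free energy

The spins in $B$ and in $A$ have different Parisi functions, $\gamma$ and $\eta$. Define

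$$\mathcal P_\omega(\gamma,\eta)=(1-\omega)\Phi_\gamma(0,h)+\omega\Phi^n_\eta(0,h)+\frac12\int_0^1\xi''\big((\omega-t)\gamma-\omega\eta\big)dt.\tag{9}$$

**Theorem 1.** *For $0<n<1$, $\omega\in[0,1]$ and $h\in\mathbb R$, $F_N(A)$ converges to*

$$f_n(\omega)=\min_\zeta\mathcal P_\omega\big(\zeta,\min(\zeta,n)\big),\tag{10}$$

*where $\zeta$ ranges over probability measures on $[0,1]$.*

For $n>1$ the order parameter consists of a point $q\in[0,1]$, a positive measure $\nu$ of mass $n$ on $[0,q]$, and a probability measure $\zeta$ on $[q,1]$. We write $\mathcal P_\omega(q,\nu,\zeta)$ for (9) with

$$\eta=\nu,\qquad\gamma=\nu\ \text{ on }[0,q),\qquad\gamma=\zeta\ \text{ on }[q,1].\tag{11}$$

Thus $\gamma$ may jump downwards at $q$.

**Theorem 2.** *For real $n>1$, $\omega\in[0,1]$ and $h\in\mathbb R$, $F_N(A)$ converges to*

$$f_n(\omega)=\max_{0\le q\le1}V(q),\qquad V(q)=\min_{\nu,\zeta}\mathcal P_\omega(q,\nu,\zeta).\tag{12}$$

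*If $0<\omega<1$ and $q_0$ is the largest maximizer, every minimizer at $q_0$ has $\zeta=\delta_{q_0}$ and satisfies*

$$q_0=\omega+(1-\omega)\,\mathbb E\tanh^2X_{q_0},\tag{13}$$

*where $X$ is the diffusion (7) of $\Phi_\gamma$.*

The minima exist by compactness. An order parameter at $q$ can be turned into one at $q'$ by changing $\gamma$ and $\eta$ only between $q$ and $q'$. Hence $V$ is Lipschitz, and $q_0$ exists.

The case $\zeta=\delta_{q_0}$ is the ansatz of Ref. [7]: any two sheets have overlap $q_0$, and a single Parisi measure $\nu/n$ describes the fictitious replicas. Indeed, at $h=0$ the paramagnetic, replica-symmetric and one-step formulas of that paper are $n\mathcal P_\omega(q_0,\nu,\delta_{q_0})$, with $\nu/n$ equal to $\delta_0$, $\delta_{q_0'}$ and $m_1\delta_{q_0'}+(1-m_1)\delta_{q_1'}$ respectively. Theorem 2 shows that the ansatz gives the exact free energy once $\nu$ is arbitrary, and it specifies which saddle point to take.

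## IV. The booklet with less than one sheet

This section treats an auxiliary model in which the spins of $B$ are colder than those of $A$. Theorem 1 is a special case, and Section V reduces $n>1$ to the same model.

### A. The two-temperature model

Fix $L>n>0$, $q\in(0,1]$, a finite set $\Xi\subset[-1,1]$, and $u:\Xi\to\mathbb R$. Let $T\subset\Xi^B$ be nonempty, with $\|(\sigma,m)\|^2=Nq$ for all $m\in T$. Set

$$Q_N(T,u)=\frac1{nN}\mathbb E\log\sum_\sigma\Big(\sum_{m\in T}e^{L(H^h(\sigma,m)+\sum_iu(m_i))}\Big)^{n/L}.\tag{14}$$

For nondecreasing $\gamma:[0,q)\to[0,L]$, put $\eta=\min(\gamma,n)$ on $[0,q)$ and $\eta=n$ on $[q,1]$, and

$$\mathcal A(\gamma)=\omega\Phi^n_\eta(0,h)-\frac\omega2\int_0^1\xi''\eta\,dt+\frac12\int_0^q\xi''(\omega-t)\gamma\,dt.\tag{15}$$

Let $\Psi_\gamma[\varphi]$ be the value at $t=0$, $x=(h,\dots,h)$ of the solution of the Parisi equation with terminal condition $\varphi$ at time $q$.

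**Proposition 1.** *(i) For every such $\gamma$,*

$$Q_N(T,u)\le\mathcal A(\gamma)+(1-\omega)\Psi_\gamma[\varphi_u],\qquad \varphi_u(x)=\frac1L\log\sum_{m\in\Xi}e^{L(mx+u(m))}.$$

*(ii) Let $\omega=a/(a+b)$ with positive integers $a,b$. Let $T_0\subset\Xi^b$ be nonempty, with $a+\|m\|^2=(a+b)q$ on $T_0$. Along $N=j(a+b)$,*

$$\liminf_{j\to\infty}Q_N(T_0^j,0)\ge\inf_\gamma\Big\{\mathcal A(\gamma)+\frac{1-\omega}b\Psi_\gamma[\varphi_{T_0}]\Big\},\qquad \varphi_{T_0}(x)=\frac1L\log\sum_{m\in T_0}e^{Lm\cdot x}.$$

### B. The marked cascade

Let $(v_\alpha)_{\alpha\in\mathbb N^r}$ be a Ruelle probability cascade with parameters $0<x_0<\dots<x_{r-1}<1$, one of which is $x_\ell=n/L$. Choose $0\le t_0\le\dots\le t_r=q$. Set $\gamma=0$ on $[0,t_0)$ and $\gamma=Lx_p$ on $[t_p,t_{p+1})$. Since empty intervals are allowed, these functions are dense in $L^1$ among the admissible $\gamma$.

Let $z_i(\alpha)$ and $y(\alpha)$ be independent Gaussian fields with covariances $\xi'(t_{\alpha\wedge\alpha'})$ and $\theta(t_{\alpha\wedge\alpha'})$, where $\alpha\wedge\alpha'$ is the depth of the last common ancestor. Give each node of depth $\ell+1$ an independent uniform mark in $\{\pm1\}^A$. A leaf $\alpha$ inherits the mark $\sigma_\alpha$ of its ancestor.

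The quantity $\mathbb E\log\sum_\alpha v_\alpha e^{U_\alpha}$ is computed by a recursion [5, Ch. 2]. For $p=r-1,\dots,0$ one replaces $U$ by $x_p^{-1}\log\mathbb Ee^{x_pU}$, averaging over the variables at depth $p+1$. One then takes the remaining expectation. For a single site of $A$ this gives

$$\frac{\log2}n+\frac1L\mathbb E\log\sum_\alpha v_\alpha e^{L\sigma_{\alpha,i}(z_i(\alpha)+h)}=\Phi^n_\eta(0,h)-\frac12\int_0^1\xi''\eta+\frac12\int_0^q\xi''\gamma.\tag{16}$$

To check (16), note that the spin is fixed at depths beyond $\ell+1$. Those levels contribute the constant $\frac12\int_{t_{\ell+1}}^q\xi''\gamma$. Averaging the mark then produces $n^{-1}\log\cosh(nx)$ at time $t_{\ell+1}$. Before that time $\eta=\gamma$. After it $\eta=n$, and (5) only adds $\frac12\int_{t_{\ell+1}}^1\xi''\eta$ to its terminal condition.

The recursion also gives

$$\frac1{LN}\mathbb E\log\sum_\alpha v_\alpha e^{L\sqrt N y(\alpha)}=\frac12\int_0^qt\xi''\gamma\,dt.\tag{17}$$

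*Proof of Proposition 1(i).* With $\tau=(\sigma_\alpha,m)$, let

$$\phi(s)=\frac1{LN}\mathbb E\log\sum_\alpha v_\alpha\sum_{m\in T}\exp L\Big(\sqrt sH(\tau)+\sqrt{sN}\,y(\alpha)+\sqrt{1-s}\,z(\alpha)\cdot\tau+h\sum_i\tau_i+\sum_iu(m_i)\Big).$$

Integrate by parts, and denote the Gibbs average by $\langle\cdot\rangle$. The diagonal term vanishes because $R(\tau,\tau)=t_r$. By convexity of $\xi$,

$$\phi'(s)=-\frac L2\,\mathbb E\big\langle\xi(R)-R\,\xi'(t_{\alpha\wedge\alpha'})+\theta(t_{\alpha\wedge\alpha'})\big\rangle\le0.$$

At $s=1$ the average over the marks reproduces (14), so that

$$\phi(1)=Q_N(T,u)-\frac{\omega\log2}n+\frac12\int_0^qt\xi''\gamma\,dt.$$

At $s=0$ enlarge $T$ to $\Xi^B$. The recursion is then additive over sites, and (16) gives the claim. ∎

Part (ii) is proved in the Appendix.

*Proof of Theorem 1.* Take $L=q=1$, $\Xi=\{\pm1\}$, $u=0$ and $T_0=\Xi^b$. Then $Q_N=F_N$. Since $\varphi_{T_0}$ is a sum over coordinates, both bounds of Proposition 1 reduce to (10). ∎

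## V. The booklet with more than one sheet

Now let $n>1$. We replace $\log Z_B(\sigma)$ by a maximum over magnetizations, which corresponds to $L\to\infty$ in (14). The upper bound follows directly. For the lower bound we linearize the functional in order to find which magnetizations to use.

### A. The TAP representation

Let $\mu_\tau$ be the empirical measure of the coordinates of $\tau$. For a probability measure $\mu$ on $[-1,1]$ with second moment $q$, define

$$\mathrm{TAP}(\mu)=\inf_\zeta\Big\{\int\Lambda_\zeta(q,m)\,d\mu(m)-\frac12\int_q^1t\xi''\zeta\,dt\Big\},\qquad\Lambda_\zeta(q,m)=\inf_x\{\Phi_\zeta(q,x)-mx\},\tag{18}$$

where $\zeta$ is a probability measure on $[0,1]$. The function $\Lambda_\zeta$ is even and concave in $m$. It is bounded, and Lipschitz in $q$, uniformly in $\zeta$ and $m$. Letting $x\to\infty$, where the terminal condition becomes linear, gives $\Lambda_\zeta(q,\pm1)=\frac12\int_q^1\xi''\zeta$.

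Let $\mathcal B_k(\tau)$ be the set of $k$-tuples of configurations in $\{\pm1\}^N$ such that, for all $l$ and all $l'\neq l$,

$$|R(\sigma^l,\tau)-R(\tau,\tau)|<\epsilon,\qquad|R(\sigma^l,\sigma^{l'})-R(\tau,\tau)|<\epsilon'.$$

Theorem 1 of Ref. [19] states the following. Given $\delta>0$, if $\epsilon,\epsilon'$ are small enough and $k$ is large enough, then for large $N$, with probability at least $1-e^{-N}$,

$$\Big|\frac1k\log\sum_{\mathcal B_k(\tau)}e^{\sum_lH(\sigma^l)}-H(\tau)-N\,\mathrm{TAP}(\mu_\tau)\Big|<\delta N\quad\text{for all }\tau\in[-1,1]^N.\tag{19}$$

Write $\mathcal T(\tau)=H^h(\tau)+N\,\mathrm{TAP}(\mu_\tau)$.

**Lemma 1.** *For each $\delta>0$ there is a finite $\Xi\subset[-1,1]\cap\mathbb Q$ such that, with probability tending to one, every $\sigma\in\{\pm1\}^A$ satisfies*

$$\sup_{m\in[-1,1]^B}\mathcal T(\sigma,m)-\delta N\le\log Z_B(\sigma)\le\max_{m\in\Xi^B}\mathcal T(\sigma,m)+\delta N.$$

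*Proof.* Use (19) with $\delta/2$, and take $\kappa=(1/k+\epsilon'+2\epsilon)^{1/2}$ small. The mean $\bar\sigma$ of a tuple in $\mathcal B_k(\tau)$ satisfies $\|\bar\sigma-\tau\|^2\le\kappa^2N$. We may therefore replace $H$ by $H^h$ in (19), at a cost $|h|\kappa N$.

For the first inequality take $\tau=(\sigma,m)$, and reset the $A$-part of each $\sigma^l$ to $\sigma$. This flips $\frac k2\|\bar\sigma_A-\sigma\|_1\le k\kappa N/2$ spins in total. With probability tending to one, $\|\nabla H\|=O(\sqrt N)$ on the whole cube, by the usual norm bound for Gaussian tensors. The total energy thus changes by $O(kN\sqrt\kappa)$. Each resulting tuple has at most $e^{O(kN\sqrt\kappa)}$ preimages. The sum in (19) is therefore at most $Z_B(\sigma)^ke^{O(kN\sqrt\kappa)}$, as required.

For the second inequality, partition $[-1,1]$ into finitely many intervals shorter than $\min(\epsilon,\epsilon')/2$, and fix an integer $k'>4/\min(\epsilon,\epsilon')$. Draw independent configurations from the Gibbs measure conditioned on $\sigma$. By Ramsey's theorem, among a fixed large number of them there are $k+k'$ whose mutual overlaps lie in one interval. By exchangeability, the first $k+k'$ have this property with probability at least some $c>0$ that does not depend on $N$, $\sigma$ or the disorder.

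On that event the first $k$ form a tuple in $\mathcal B_k(\tau)$, where $\tau$ is the mean of the other $k'$. Hence some $\tau=(\sigma,m)$ with coordinates in $\Xi=\{-1,-1+2/k',\dots,1\}$ satisfies

$$\sum_{\mathcal B_k(\tau)}e^{\sum_lH^h(\sigma^l)}\ge c\,Z_B(\sigma)^k.$$

Now apply (19). ∎

All the free energies involved have Gaussian concentration, so Lemma 1 transfers to their expectations.

### B. The upper bound

Split $\Xi^B$ into the $O(N)$ sets $T_q$ on which $\|(\sigma,m)\|^2=Nq$. For each $q$ choose $(\nu,\zeta)$ attaining $V(q)$, and use this $\zeta$ in (18). By Lemma 1 and concentration, for any $L>n$,

$$F_N\le\max_q\Big\{Q_N\big(T_q,\Lambda_\zeta(q,\cdot)\big)+\frac12\int_q^1\xi''(\omega-t)\zeta\,dt\Big\}+\delta+o(1).$$

For $u=\Lambda_\zeta(q,\cdot)$ we have $\varphi_u\le\Phi_\zeta(q,\cdot)+L^{-1}\log|\Xi|$. Proposition 1(i) with $\gamma=\nu$ bounds the braces by $V(q)+L^{-1}\log|\Xi|$. Letting $L\to\infty$ and then $\delta\to0$ gives

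$$\limsup F_N\le\max_qV(q).\tag{20}$$

### C. The linearized functional

Take two martingales $M^A,M^B$ with values in $[-1,1]$, and set

$$C=\omega\,\mathcal E_n(M^A)+(1-\omega)\,\mathcal E_1(M^B),\qquad\rho(t)=\omega+(1-\omega)\,\mathbb E(M^B_t)^2,$$

$$G(t)=\frac12\int_t^1\xi''(s)\big(\rho(s)-s\big)ds,\qquad K(t)=-\frac\omega2\int_t^1\xi''(s)\big(1-\mathbb E(M^A_s)^2\big)ds.$$

Both $G$ and $K$ are $C^1$, and $K$ is nondecreasing. By (8),

$$\mathcal P_\omega(q,\nu,\zeta)\ge C-\int_0^1(G'\gamma+K'\eta)\,dt=C+\int\big(G+K-G(q)\big)d\nu+\int G\,d\zeta.\tag{21}$$

Minimizing over $(\nu,\zeta)$ gives

$$V(q)\ge C+D(q),\qquad D(q)=n\min_{[0,q]}(G+K)-nG(q)+\min_{[q,1]}G.\tag{22}$$

Suppose that $(\nu,\zeta)$ attains $V(q)$ and that $M^A,M^B$ are the optimal martingales for $\Phi^n_\eta$ and $\Phi_\gamma$. The two sides of (21) then have the same value and the same directional derivatives at $(\nu,\zeta)$. The right side is affine, so it too is minimized there. In this case

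$$V(q)=C+D(q),\quad\text{and }\zeta\text{ is carried by the minimizers of }G\text{ on }[q,1].\tag{23}$$

**Lemma 2.** *For any $M^A,M^B$, let $\bar q$ minimize $G$ on $[0,1]$. Then*

$$\max_qD(q)=D(\bar q)=n\min(G+K)-(n-1)\min G.$$

*For $q>\bar q$ one has $D(q)\le D(\bar q)-(n-1)(G(q)-G(\bar q))$. If $\omega>0$, then $\rho(\bar q)=\bar q$.*

*Proof.* Since $K$ is nondecreasing, $G+K$ attains its minimum in $[0,\bar q]$. This gives the value of $D(\bar q)$. The bound for $q>\bar q$ follows from $\min_{[q,1]}G\le G(q)$.

Let $q\le\bar q$. The last term of $D$ is the same at $q$ and at $\bar q$. The quantity $G(t)+K(t)-G(\bar q)$ is at least $G(t)+K(t)-G(q)$ for $t\le q$, and at least $K(q)$ for $t\ge q$. In both cases it is at least $\min_{[0,q]}(G+K)-G(q)$. Hence $D(q)\le D(\bar q)$.

Finally, $G'=\frac12\xi''(t-\rho)$, and $\xi''>0$ on $(0,1]$. Since $\rho(0)\ge\omega>0$, we have $\bar q\ne0$. An interior minimizer satisfies $\rho(\bar q)=\bar q$. If $\bar q=1$, then $G'(1)\le0$ forces $\rho(1)=1$. ∎

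### D. The lower bound

**Lemma 3.** *For any $M^A,M^B$, one has $\liminf F_N\ge C+D(\bar q)$.*

*Proof.* Write $M=M^B$. Fix a small $\varepsilon>0$, and put $L=\varepsilon^{-1/2}$ and $\Xi=\varepsilon\mathbb Z\cap[-1,1]$. Implied constants depend only on $n,\xi,h$.

Round $M_{\bar q}$ towards zero to a point of $\Xi$. For large $a,b$ with $a/(a+b)=\omega$, choose $v\in\Xi^b$ whose empirical measure is within $\varepsilon^2$, in total variation, of the rounded law. Let $T_0$ be the set of permutations of $v$. By Lemma 2,

$$q:=\omega+(1-\omega)\|v\|^2/b=\bar q+O(\varepsilon).$$

Let $(\mathbf M,\mathbf Y)$ consist of $b$ independent copies of $(M,Y)$, and let $\hat m\in T_0$ be nearest to $\mathbf M_{\bar q}$. For large $b$ the law of large numbers gives $\mathbb E\|\hat m-\mathbf M_{\bar q}\|^2=O(\varepsilon^2b)$.

Restrict the supremum in Lemma 1 to $T_0^j$. On this set the TAP term equals $\mathrm{TAP}(\mu)$, with $\mu=\omega\delta_1+(1-\omega)\mu_v$. Hence

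$$F_N\ge Q_N(T_0^j,0)+\mathrm{TAP}(\mu)-L^{-1}\log|\Xi|-o(1).\tag{24}$$

*The first term.* Let $\gamma$ be admissible in Proposition 1. Apply (6) with $u=\mathbf M$, and use $\varphi_{T_0}(x)\ge\hat m\cdot x$. The argument of $\varphi_{T_0}$ has $L^2$ norm $O(L\sqrt b)$, so replacing $\hat m$ by $\mathbf M_{\bar q}$ costs $O(L\varepsilon b)$. Since $L\varepsilon=\sqrt\varepsilon$ and $q=\bar q+O(\varepsilon)$,

$$\frac1b\Psi_\gamma[\varphi_{T_0}]\ge\mathbb E\big[M_{\bar q}(h+Y_{\bar q})\big]+\frac12\int_0^q\xi''\gamma\,\mathbb EM_t^2\,dt-O(\sqrt\varepsilon).$$

Bound $\Phi^n_\eta$ below by (8) with $M^A$. The terms in Proposition 1(ii) that depend on $\gamma$ then add up to

$$-\int_0^qG'\gamma-\int_0^1K'\eta=\int_{[0,q]}\big(G+K-G(q)\big)d\eta+\int_{[0,q)}\big(G-G(q)\big)\,d(\gamma-n)_+.$$

The first measure has mass $n$. The second is positive, with mass at most $L$. Moreover $G(q)=\min G+O(\varepsilon)$. Therefore

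$$\liminf Q_N\ge\omega\,\mathcal E_n(M^A)+(1-\omega)\mathbb E\big[M_{\bar q}(h+Y_{\bar q})\big]+n\min(G+K)-n\min G-O(\sqrt\varepsilon).\tag{25}$$

*The second term.* Apply (6) on $[\bar q,1]$ with $u=M$, and use $\log2\cosh x\ge M_1x+e(M_1)$. Subtract $xM_{\bar q}$, minimize over $x$, and take the expectation. This gives

$$\mathbb E\Lambda_\zeta(\bar q,M_{\bar q})\ge\mathbb E\big[M_1(Y_1-Y_{\bar q})+e(M_1)\big]+\frac12\int_{\bar q}^1\xi''\zeta\,\mathbb EM_t^2\,dt.$$

Rounding towards zero cannot decrease the even concave function $\Lambda_\zeta$. Passing to $\mu_v$, and from $\bar q$ to $q$, costs $O(\varepsilon)$. The terms in (18) that depend on $\zeta$ then add up to $-\int_{\bar q}^1G'\zeta\ge\min G$. Thus

$$\mathrm{TAP}(\mu)\ge(1-\omega)\mathbb E\big[M_1(Y_1-Y_{\bar q})+e(M_1)\big]+\min G-O(\varepsilon).\tag{26}$$

The right sides of (25) and (26) sum to $C+D(\bar q)-O(\sqrt\varepsilon)$. Insert this in (24) and let $\varepsilon\to0$. ∎

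### E. The sheet-symmetric solution

*Proof of Theorem 2.* For any $q$, choose the martingales as in (23). Lemmas 2 and 3 give

$$\liminf F_N\ge C+D(\bar q)\ge C+D(q)=V(q).$$

Together with (20), this proves (12).

Now let $\omega\in(0,1)$ be arbitrary. Take a minimizer at $q_0$ and its optimal martingales, and let $\bar q$ be the largest minimizer of $G$. By (22), Lemma 2 and (23),

$$V(\bar q)\ge C+D(\bar q)\ge C+D(q_0)=V(q_0).$$

So $\bar q$ maximizes $V$, and $\bar q\le q_0$. If $\bar q<q_0$, then $G(q_0)>G(\bar q)$, and Lemma 2 makes the middle inequality strict, which is impossible. Hence $\bar q=q_0$.

By (23), $\zeta=\delta_{q_0}$. Consequently $\partial_x\Phi_\gamma(q_0,x)=\tanh x$, and the identity $\rho(q_0)=q_0$ is (13). ∎

## VI. The Rényi mutual information and its sign

By (4), $\mathbb ES_n(A)/N$ and $\mathbb E\mathcal I_n/N$ converge to

$$s_n(\omega)=\frac n{1-n}\big(f_n(\omega)-f_n(0)\big),\qquad i_n(\omega)=s_n(\omega)+s_n(1-\omega)-s_n(1).$$

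The convergence is uniform in $\omega$, by the Lipschitz bound of Section II. Terms of $f_n$ that are affine in $\omega$ do not contribute to $i_n$.

**Theorem 3.** *Fix $\xi$ as in Section II and $0<\omega<1$.*

*(a) If $0<n<1$, then for every $h$ the function $s_n$ is concave and $i_n(\omega)>0$. Uniformly over deterministic sets of sites $A_1,A_2$,*

$$\mathbb ES_n(A_1\cup A_2)+\mathbb ES_n(A_1\cap A_2)\le\mathbb ES_n(A_1)+\mathbb ES_n(A_2)+o(N).$$

*(b) If $n>1$, then as $h\to\infty$,*

$$i_n(\omega)=-\frac{8n}{n-1}\,\xi''(1)\,\omega(1-\omega)\,e^{4\xi'(1)-4h}\,\big(1+o(1)\big).$$

*(c) For the S-K model with $n>1$ and $h$ fixed, put $\chi_k=\operatorname{sech}^2(kh)$. As $\beta\to0$,*

$$i_n(\omega)=\frac{n\beta^2}2\,\omega(1-\omega)\Big(\chi_1^2-\frac n{n-1}(\chi_1-\chi_n)^2\Big)+O(\beta^3).$$

*Proof of (a).* Equation (10) is a minimum of affine functions of $\omega$, so $s_n$ is concave. This gives the inequality for $A_1,A_2$.

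We also have $f_n(\omega)\ge(1-\omega)f_n(0)+\omega f_n(1)$, with equality only if one measure $\zeta$ is a minimizer at both endpoints. We show that there is no such measure.

At $\omega=0$, the argument for (23) shows that a minimizer is carried by the minimizers of $G$. There $G'(1)=\frac12\xi''(1)(1-\mathbb E\tanh^2X_1)>0$, so $\zeta$ has no atom at $1$.

At $\omega=1$, replacing $\zeta$ by $\min(\zeta,n)$ on $[0,1)$ lowers the functional by $\frac12\int\xi''(1-t)(\zeta-n)_+$. A minimizer therefore has an atom of mass at least $1-n$ at $1$.

So the inequality is strict, both at $\omega$ and at $1-\omega$, and $i_n(\omega)>0$.

*Proof of (b).* Allow any $\omega\in[0,1]$ for the moment. Put $\chi=4e^{2\xi'(1)-2h}$ and $r=1-(1-\omega)\chi$. Let $c_\omega=\mathcal P_\omega(0,0)$, which is affine in $\omega$. It suffices to show that

$$f_n(\omega)=c_\omega-\tfrac14\xi''(1)(1-\omega)^2\chi^2+o(\chi^2).\tag{27}$$

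For the upper bound, $\gamma=\mathbf 1_{[r,1]}$ has the form (11) for every $q$. Solving (5) gives

$$\Phi_\gamma(0,h)=\Phi_0(0,h)+\frac12\int_r^1\xi''\,\mathbb E\tanh^2(h+Y_t)\,dt.$$

By (8), $\Phi^n_\eta(0,h)-\frac12\int\xi''\eta\le\Phi_0^n(0,h)$. Hence, for all $q$,

$$V(q)\le c_\omega+\frac12\int_r^1\xi''\big(1-t-(1-\omega)\mathbb E\operatorname{sech}^2(h+Y_t)\big)dt.$$

On $[r,1]$ the expectation is $\chi(1+o(1))$, which gives the upper bound in (27).

For the lower bound take $q=r$, and use in (21) the optimal martingales for $\gamma=\eta=0$. Then $C=c_\omega$, and

$$1-\mathbb E(M_t^B)^2\le2\,\mathbb E\big(1-\tanh(h+Y_1)\big)\le\chi.$$

Likewise $1-\mathbb E(M^A_t)^2=O(\chi^n)$. Thus

$$\mathcal P_\omega(r,\nu,\zeta)\ge c_\omega+\frac12\int_0^1\xi''\big((r-t)\gamma-O(\chi^n)\eta\big)dt.$$

On $[0,r)$ we have $\gamma=\eta\le n$, and this part contributes at least $-O(\chi^{2n})$. On $[r,1]$ we have $\gamma\le1$, and this part contributes at least $-\frac14\xi''(1)(1-r)^2-O(\chi^{n+1})$. Since $n>1$, (27) follows.

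*Proof of (c).* Uniformly over $\gamma,\eta\le n$, the optimal martingales have second moments $\tanh^2h+O(\beta)$ and $\tanh^2(nh)+O(\beta)$. By (8),

$$\mathcal P_\omega=c_\omega-\int_0^1(G'\gamma+K'\eta)\,dt+O(\beta^3),$$

where $G,K$ are built from the constant martingales $M^B=\tanh h$ and $M^A=\tanh(nh)$. Lemma 2 evaluates the max-min:

$$f_n(\omega)=c_\omega+\frac{\beta^2}4\Big((n-1)(1-\omega)^2\chi_1^2-n\big((1-\omega)\chi_1+\omega\chi_n\big)^2\Big)+O(\beta^3).$$

Substituting this in $i_n$ gives the claim. ∎

At $h=0$, part (c) recovers the high-temperature law of Ref. [7]. For $n=2$ its leading coefficient changes sign at $\tanh^2h=\sqrt2-1$, that is, at $|h|\approx0.76$.

## VII. Summary and conclusions

We computed the Rényi entropy density of a macroscopic subsystem of the S-K model and of finite even $p$-spin mixtures, for every real order $n>0$ with $n\ne1$. For $n<1$ the booklet free energy is a minimum of affine functions of $\omega$, and this restores strong subadditivity to leading order. For $n>1$ it is a max-min, attained on the sheet-symmetric ansatz of Ref. [7]. In that range, subadditivity fails by an extensive amount at every temperature once the field is strong enough.

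Two questions remain open. First, we have not determined the sign of $i_n$ for $n>1$ at zero field and low temperature, where the simulations of Ref. [7] indicate $i_2>0$. Second, Theorem 2 concerns the free energy and does not describe the support of the optimal $\nu$, which would give the phase diagram of the booklet. Both are now questions about the variational problem (12).

## Appendix: The cavity bound

Here we prove Proposition 1(ii). We follow the scheme of Ref. [16] in the form given in Ref. [5, Ch. 3], with one extra overlap. Put $d=a+b$ and $x=n/L<1$.

### 1. The Gibbs measure

Let $(w_c)_{c\in\mathbb N}$ be Poisson-Dirichlet weights of parameter $x$, with independent uniform marks $\sigma_c\in\{\pm1\}^A$. The one-level recursion gives

$$Q_N=\frac{\omega\log2}n+\frac{\mathbb E\log\mathcal Z_N}{LN},\qquad\mathcal Z_N=\sum_cw_c\sum_{m\in T_0^j}e^{LH^h(\sigma_c,m)}.$$

This is an ordinary partition function on pairs $(c,m)$. For two pairs, let $R$ be the overlap of the vectors $\tau=(\sigma_c,m)$, and set

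$$I=\mathbf 1\{c=c'\},\qquad\tilde R=\frac{R+3I}{q+3}.$$

The kernel $\tilde R$ is positive semidefinite with unit diagonal. Since $|R|\le1$, both $R$ and $I$ are continuous functions of $\tilde R$ on its closed range.

Add to the exponent an independent Gaussian field with covariance $N^{2/3}\sum_{p\ge1}4^{-p}\lambda_p^2\tilde R^p$, where $\lambda_p\in[0,3]$. This changes $\mathbb E\log\mathcal Z_N$ by $O(N^{2/3})$. The covariance has the form $k_0(R)+Ik_1(R)$, where $k_0,k_1$ are power series with nonnegative coefficients. The field is therefore the sum of a part common to all $c$ and independent parts for the different $c$.

Given $H$ and the common part, $\mathcal Z_N=\sum_cw_cZ_c$ with independent, identically distributed $Z_c$. The invariance property of the underlying Poisson process [5, Ch. 2] has two consequences.

First, the Gibbs weights of the labels $c$ are again Poisson-Dirichlet, so that

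$$\mathbb E\langle I_{12}\rangle=1-x.\tag{A1}$$

Second, $\log\mathcal Z_N$ differs by $O(1)$ in $L^2$ from $x^{-1}\log\mathbb E_cZ_c^x$, where $\mathbb E_c$ averages over the variables attached to $c$. By Gaussian concentration, $\log\mathcal Z_N$ therefore fluctuates by $O(\sqrt N)=o(N^{2/3})$, uniformly in $\lambda$.

This is the hypothesis of the perturbation theorem [5, Sec. 3.2]. Its conclusion is that, on average over independent uniform $\lambda_p\in[1,2]$, the absolute error in the Ghirlanda-Guerra identities

$$k\,\mathbb E\langle f\tilde R_{1,k+1}^p\rangle=\mathbb E\langle f\rangle\,\mathbb E\langle\tilde R_{12}^p\rangle+\sum_{l=2}^k\mathbb E\langle f\tilde R_{1l}^p\rangle\tag{A2}$$

tends to zero. Here $p\ge1$, and $f$ is any bounded function of the overlaps of $k$ replicas.

### 2. Adding one block

Let $H'$ have covariance $(N+d)\xi\big(NR/(N+d)\big)$. From now on $\langle\cdot\rangle$ is the perturbed Gibbs average built from $H'$. The preceding statements apply to it as well.

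Let $z_1,\dots,z_d$ and $y$ be independent Gaussian fields with covariances $\xi'(R)$ and $\theta(R)$. Up to $O(1/N)$ in covariance, the Hamiltonians for $N+d$ and $N$ sites are $H'(\tau)+z(\tau)\cdot\tau'$ and $H'(\tau)+\sqrt d\,y(\tau)$, where $\tau'$ is the new block. The covariances of the two perturbations differ by $O(N^{-1/3})$. Gaussian interpolation gives

$$\mathbb E\log\mathcal Z_{N+d}-\mathbb E\log\mathcal Z_N=\mathbb E\log\Big\langle\sum_{m'\in T_0}e^{L(z(\tau)+h\mathbf 1)\cdot(\sigma'_c,m')}\Big\rangle-\mathbb E\log\big\langle e^{L\sqrt d\,y(\tau)}\big\rangle+o(1).\tag{A3}$$

The new marks $\sigma_c'\in\{\pm1\}^a$ are uniform and independent of everything else.

The right side of (A3) is continuous in the law of the array $(R_{ll'},I_{ll'})$. Indeed, both integrands have uniformly bounded positive and negative moments. We may therefore truncate them and approximate the logarithm by a polynomial. After averaging over $z$, $y$ and $\sigma'$, a product over finitely many replicas is a bounded continuous function of their $R_{ll'}$ and $I_{ll'}$.

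The lower limit of $d\,\mathbb E\log\mathcal Z_N/N$ is at least the lower limit of the increments (A3), averaged over $\lambda$. As in Ref. [5, Sec. 3.5], choose a subsequence and parameters $\lambda$ such that the increments converge to at most that value and the overlap array converges to one satisfying (A2).

### 3. The limiting array

We use three theorems about bounded, exchangeable, positive semidefinite arrays that satisfy the Ghirlanda-Guerra identities [17], [5, Ch. 2]. Their entries are nonnegative. They are ultrametric. The law of the off-diagonal array is determined by the law of one entry, and hence depends continuously on it.

In the limit, (A2) extends from powers to all bounded measurable functions of $\tilde R$. The three theorems thus apply to $R$ as well as to $\tilde R$.

We now use the synchronization argument of Ref. [18]. Suppose that the support of $(R_{12},I_{12})$ contained $(r,1)$ and $(r',0)$ with $r<r'$. By (A2), with positive probability $I_{12}=1$, $I_{13}=0$ and $R_{12}<R_{13}$. Ultrametricity of $\tilde R$ would then force $R_{23}=R_{13}>R_{12}$, contradicting ultrametricity of $R$.

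The values of $R$ with $I=1$ are therefore no smaller than those with $I=0$. In view of (A1), the law of $(R_{12},I_{12})$ is a weak limit of the laws of

$$\big(t_{\alpha\wedge\alpha'},\ \mathbf 1\{\alpha\wedge\alpha'>\ell\}\big)$$

for cascades as in Section IV B, with $x_\ell=x$. These cascades satisfy (A2) and have the same diagonal entries $(q,1)$. Their whole arrays thus converge to the limiting array.

For such a cascade, the marks $\sigma'$ sit at depth $\ell+1$. Divide the right side of (A3) by $Ld$ and add $\omega\log2/n$. By (16), (17) and additivity of the recursion, the result is

$$\mathcal A(\gamma)+\frac{1-\omega}b\,\Psi_\gamma[\varphi_{T_0}].$$

By continuity, $\liminf Q_N$ is at least the infimum of this expression over $\gamma$. ∎
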